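# Following an Approximate Sparse Leader Costs Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-The-Approximate-Sparse-Leader (FTASL), due to Mukhopadhyay and Mukherjee, predicts by applying a sparse recovery algorithm to the running mean of the measurements. When the signal varies on a fixed support, its known regret bound has order $\sqrt{T\ln T}$. We show that the square root cannot be removed and that the approximation causes it. The exact sparse leader has logarithmic expected regret. In contrast, take any stable, scale-equivariant recovery algorithm that ends with a least-squares fit and is inexact. On some signal with two active coordinates, its regret almost surely exceeds a constant times $\sqrt T$ infinitely often. This covers standard greedy algorithms on almost every matrix for which they are stable. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm of this kind lowers the exponent $1/2$. For iterative hard thresholding and hard thresholding pursuit, with $K$-sparse signals in dimension $N\gg K$, we determine the worst-case expected regret at long horizons to be $\Theta(\sqrt{KT\ln(eN/K)})$.

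**Index Terms.** Sparse Approximation, Static Regret, Follow-The-Leader (FTL), Lower Bounds.

## I. Introduction

Given $\Phi\in\mathbb R^{M\times N}$ and $b\in\mathbb R^M$, sparse approximation asks for a $K$-sparse $x$ that minimizes $\|b-\Phi x\|$. The problem is NP-hard [2]. Common substitutes for an exact solver are iterative hard thresholding (IHT) [3], hard thresholding pursuit (HTP) [4], subspace pursuit (SP) [5] and orthogonal matching pursuit (OMP) [2]. Under a suitable restricted isometry property (RIP), their recovery error is at most a constant times the noise.

Mukhopadhyay and Mukherjee [1] introduced *online sparse linear approximation* (OSLA), in which the sparse vector must be chosen before the measurement arrives. Their agile policy, A-FTASL, runs such a substitute on the mean of the past measurements. For signals with a common support in Gaussian noise, they bound its regret by $O(\ln T)$ if the signal is constant and by $O(\sqrt{T\ln T})$ otherwise. The losses are strongly convex along sparse directions, so one might expect a sharper analysis to give $O(\ln T)$ in both cases. We show that it cannot.

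Inexact oracles have a long history in online learning. Kalai and Vempala [6] and Suggala and Netrapalli [7] give upper bounds in which the error of the oracle is added to the regret. Kakade, Kalai and Ligett [8] observed that following an arbitrary approximate leader can fail on adversarial linear losses. Lower bounds for online sparse regression [9], [10] concern changing, partly observed features. The offline hardness result of [11] concerns large condition numbers. None of these lower bounds applies to a fixed, nearly isometric matrix with realizable data, where the error of the oracle tends to zero.

The closest precedent comes from mechanism design. Nisan and Ronen [12] proved that a truthful VCG-based combinatorial auction satisfying a weak reasonableness condition must optimize exactly. Our Theorem 2 has the same form, with a different proof. We also use two known ideas: the link between path independence and conservative price fields in market making [13], and the analysis of perturbed leaders through smoothed potentials [14].

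The contributions are as follows.

- **Exactness is necessary.** For a broad class of stable recovery algorithms, any persistent inexactness forces regret of order $\sqrt T$ in the measurement model of [1]. The exact leader has logarithmic expected regret (Theorems 1 and 2, Corollary 1).
- **Tight rate for IHT and HTP.** For the two algorithms used in [1], we give upper and lower bounds that match in $K$, $N$ and $T$ (Theorem 3).
- **Computational barrier.** Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm in the class improves the exponent, even for nearly orthogonal matrices (Corollary 2).

*Organization of paper:* Section II defines the problem and the algorithms. Section III presents the results, and Section IV concludes. The longer proofs are in the Appendix.

*Preliminaries and Notations:* We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|a\|_{(k)}$ for the Euclidean norm of the $k$ largest entries of $a$ in magnitude. The vector $a_S$ keeps the entries indexed by $S$. Throughout, $g\sim\mathcal N(0,I_M)$ and $L=K\ln(eN/K)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The restricted isometry constant is $\delta_k=\max_{|S|\le k}\|\Phi_S^\top\Phi_S-I\|$. We always assume $2\le K<N$ and $\delta_{2K}\le3/4$. Hence $\frac12\|x\|\le\|\Phi x\|\le2\|x\|$ for $2K$-sparse $x$.

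## II. Online Policies for OSLA

### A. Problem formulation

In round $t$ the learner chooses $x_t$ with at most $K$ nonzero entries, and then observes $y_t\in\mathbb R^M$. Its static regret is

$$R_T=\sum_{t=1}^T\tfrac12\|y_t-\Phi x_t\|^2-\mathrm{OPT}_T,\qquad \mathrm{OPT}_T=\min_{\|x\|_0\le K}\sum_{t=1}^T\tfrac12\|y_t-\Phi x\|^2 .$$

Let $Y_t=\sum_{i\le t}y_i$ and $b_t=Y_t/t$. A *recovery algorithm* is a sequence of Borel maps $\mathcal A_\tau$, where $\mathcal A_\tau(b)$ is the $K$-sparse output after $\tau$ iterations. The policy A-FTASL of [1] plays

$$x_1=0,\qquad x_t=\mathcal A_{\lceil\ln t\rceil}(b_{t-1})\quad(t\ge2).$$

All regret statements below refer to this policy.

### B. Recovery algorithms

Define the fit, the residual, the optimal residual norm and the excess by

$$v_\tau(b)=\Phi\mathcal A_\tau(b),\quad r_\tau(b)=b-v_\tau(b),\quad d(b)=\min_{\|x\|_0\le K}\|b-\Phi x\|,\quad \Delta_\tau(b)=\|r_\tau(b)\|-d(b).$$

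The algorithm is *exact* if $\Delta_\tau=0$ almost everywhere for every $\tau\ge1$. It is *inexact* if

$$\limsup_{\tau\to\infty}\int_{\|b\|\le1}\Delta_\tau(b)\,db>0 .$$

We call it a *pursuit* if, for all $\tau$ and $b$:

- **(P1)** $\mathcal A_\tau(\lambda b)=\lambda\mathcal A_\tau(b)$ for every $\lambda>0$.
- **(P2)** $\langle v_\tau(b),r_\tau(b)\rangle\ge0$.

Condition (P2) says that shrinking the output toward zero does not improve the fit. A least-squares fit on any support satisfies it with equality. An *asymptotic pursuit* satisfies (P1) and $\liminf_\tau\langle v_\tau(b),r_\tau(b)\rangle\ge0$ for every $b$. A pursuit that does not depend on $\tau$ is either exact or inexact.

IHT and HTP with step size $\mu>0$ start from $x=0$. Each iteration forms $a=x+\mu\Phi^\top(b-\Phi x)$ and selects the set $S$ of its $K$ largest entries in magnitude, breaking ties by index. IHT moves to $a_S$, and HTP moves to the least-squares fit on $S$. We run SP for $\tau$ iterations without a stopping test, and OMP for $K$ steps. Thus HTP, SP and OMP are pursuits.

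IHT is an asymptotic pursuit if $\mu(1+\delta_{2K})<1$. By the usual descent argument [15], an iteration lowers $\|b-\Phi x\|^2$ by at least $(\mu^{-1}-1-\delta_{2K})\|x^{\tau+1}-x^\tau\|^2$. The iterates are therefore bounded and $x^{\tau+1}-x^\tau\to0$. On the selected set this difference equals $\mu\Phi^\top r_\tau$, so $\langle v_\tau,r_\tau\rangle\to0$.

## III. Performance Analysis

### a) Regret Analysis

We use the two assumptions of [1].

*Assumption 1* (**Realizability**): $y_t=\Phi u_t+w_t$, with independent $w_t\sim\mathcal N(0,I_M)$. The vectors $u_t$ are deterministic, satisfy $\|u_t\|\le1$, and are supported in a common set $\Lambda$ of size $K$.

*Assumption 2* (**Algorithmic stability**): There is $\kappa>0$ such that, for every $\tau$, every $K$-sparse $u$ and every $\zeta\in\mathbb R^M$,

$$\|\mathcal A_\tau(\Phi u+\zeta)-u\|\le2^{-\tau}\|u\|+\kappa\|\zeta\|.$$

Taking $u=0$ gives $\|v_\tau(b)\|\le2\kappa\|b\|$.

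**Regret Decomposition.** Put $z_0=0$, $z_t=t^{-1}\sum_{i\le t}u_i$, and

$$D_T=-\sum_{t=1}^T\langle\Phi x_t,\Phi u_t\rangle .$$

**Lemma 1.** *Let Assumption 1 hold and let the predictions be square integrable. There is a random variable $Z$ with $\mathbb P(Z\ge a)\le e^{-a}$ for all $a>0$ such that, for every $T$,*

$$R_T\ge D_T-Z,\qquad \mathbb ER_T\ge\mathbb ED_T. \tag{1}$$

*Moreover,*

$$\mathbb ER_T\le C\ln(eT)+C\min\{L,M\}+\sum_{t=2}^T\mathbb E\Big[\langle\Phi(z_{t-1}-x_t),\Phi(u_t-z_{t-1})\rangle+\tfrac12\|\Phi(z_{t-1}-x_t)\|^2\Big]. \tag{2}$$

We make $D_T$ large by driving the cumulative signal around a closed loop. Fix $\tau\ge2$ and let $n=\lceil e^{\tau-1}\rceil$. The policy uses the same map $\mathcal A_\tau$ in all rounds $n<t\le2n$. Define the smoothed fit and its curl by

$$V_s(y)=\mathbb E\,v_\tau(y+sg),\qquad \Omega_s(y)=\mathrm DV_s(y)-\mathrm DV_s(y)^\top ,$$

where $\mathrm D$ denotes the Jacobian. Let $m\in\mathbb R^M$, and let $p,q\in\mathbb R^N$ be supported in $\Lambda$ with norms at most $h$. Write $\Gamma_s=\oint\langle V_s(y),dy\rangle$ for the circulation around the parallelogram

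$$m\to m+\Phi p\to m+\Phi(p+q)\to m+\Phi q\to m .$$

Put $\ell=\lceil h\sqrt n\rceil$. A *lap* consists of $4\ell$ rounds in which $u_t$ equals $\sqrt n/\ell$ times $p,\ q,\ -p,\ -q$, in this order, for $\ell$ rounds each. These signals have norm at most one and sum to zero.

**Lemma 2.** *Let the algorithm be stable and satisfy (P1). Let $s_0,\rho\in(0,1]$ and $\gamma>0$. Suppose that $Y_n/\sqrt n\sim\mathcal N(m,s_0^2I)$, independently of the later noise, and that*

$$\Gamma_s\le-\gamma\qquad\text{whenever } s_0^2\le s^2\le s_0^2+\rho .$$

*Run $\lfloor\rho n/(4\ell)\rfloor$ laps starting in round $n+1$, and let $D$ be their contribution to $D_{2n}$. If $n\ge G^C$, where $G=\max\{M,\kappa,\|m\|,h,h^{-1},\rho^{-1},s_0^{-1},\gamma^{-1}\}$, then*

$$\mathbb ED\ge\frac{\gamma\rho\sqrt n}{20h}.$$

The next lemma shows that inexactness produces a loop with negative circulation. Informally, suppose instead that the residual were a gradient, $r=\nabla f$ with $f(0)=0$. Then (P1) and (P2) would give $2f=\langle r,b\rangle\ge\|\nabla f\|^2$, so $\sqrt{2f}$ would be 1-Lipschitz. By stability it would essentially vanish on images of $K$-sparse vectors. Hence $\|r\|\le\sqrt{2f}\le d$, which is exactness.

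For the rigorous version, let $\Phi$ have rank $M$ and put $B=\max\{N,\kappa,\|\Phi^\dagger\|\}$. For $\sigma>0$, consider the conditions

$$\mathbb E\langle v_\tau(y+\sigma g),r_\tau(y+\sigma g)\rangle\ge-\sigma\quad\text{for all }\|y\|\le1, \tag{3}$$

$$\mathbb E\,\Delta_\tau(b+\sigma g)\ge\sigma^{1/3}\quad\text{for some }\|b\|\le1. \tag{4}$$

Every pursuit satisfies (3).

**Lemma 3.** *Let $\Phi$ have rank $M$, and let the algorithm be stable and satisfy (P1). Suppose that $2^{-\tau}\le\sigma\le B^{-C}$ and that (3) and (4) hold. Then there are two columns $\phi_i,\phi_j$ and a point $m$ with $\|m\|\le2$ such that*

$$\phi_j^\top\,\Omega_{\sigma/\sqrt2}(m)\,\phi_i<-\sigma .$$

The three lemmas are proved in Appendix A. A sparse signal generally cannot move the measurements to the point $m$. The noise does so with positive probability, which gives our main estimate.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Phi$ have rank $M$, and let the algorithm be stable and satisfy (P1). Suppose that $\sigma\le B^{-C}$ and $\tau\ge C\ln(1/\sigma)$, and that (3) and (4) hold. Then, for $T=2\lceil e^{\tau-1}\rceil$, some realizable sequence with two active coordinates satisfies*

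$$\mathbb P\big(R_T\ge\sigma^{14}\sqrt T\big)\ge\sigma^{2M+29}.$$

*Proof.* Take $i,j,m$ from Lemma 3. Set $s_0=\sigma/\sqrt2$ and $h=\rho=\sigma^6$. Let $p$ and $q$ be $h$ times the $i$th and $j$th coordinate vectors.

By the derivative bound (7) of Appendix A, the quantity $\phi_j^\top\Omega_s(y)\phi_i$ changes by at most $CB^2\sigma^3\le\sigma/2$ over the region $\|y-m\|\le4h$, $s_0^2\le s^2\le s_0^2+\rho$. Green's theorem therefore gives $\Gamma_s\le-\sigma^{13}/2$ for these $s$.

Run the laps of Lemma 2 and set $u_t=0$ in all other rounds. Then $\xi=Y_n/\sqrt n$ is standard Gaussian. Define $\widetilde{\mathbb P}$ by

$$\frac{d\widetilde{\mathbb P}}{d\mathbb P}=s_0^{-M}\exp\Big(\frac{\|\xi\|^2}2-\frac{\|\xi-m\|^2}{2s_0^2}\Big)\le e^4s_0^{-M}.$$

The inequality uses $\frac12\|\xi\|^2\le\|\xi-m\|^2+\|m\|^2$. Under $\widetilde{\mathbb P}$ we have $\xi\sim\mathcal N(m,s_0^2I)$, and the later noise is unchanged. Lemma 2 applies with $G\le\sigma^{-14}$ and yields

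$$\widetilde{\mathbb E}D\ge\sigma^{13}\sqrt n/40\ge4\sigma^{14}\sqrt T .$$

The sum $D$ has at most $\rho n$ terms, each of $L^2(\widetilde{\mathbb P})$ norm at most $C\kappa/\sqrt n$. So $\widetilde{\mathbb E}D^2\le T$. By the Cauchy–Schwarz inequality, $\widetilde{\mathbb P}(D\ge2\sigma^{14}\sqrt T)\ge4\sigma^{28}$. The density bound then gives

$$\mathbb P\big(D\ge2\sigma^{14}\sqrt T\big)\ge4e^{-4}s_0^M\sigma^{28}\ge2\sigma^{2M+29}. \tag{5}$$

Finally, $Z\le(2M+29)\ln(1/\sigma)\le\sigma^{14}\sqrt T$ except with probability $\sigma^{2M+29}$. Now apply (1). ∎

**Theorem 2.**

*(a) If the algorithm is exact, then every realizable sequence has $\mathbb ER_T\le CM\ln(eT)$. Also $0\le R_T=O(\ln^3T)$ almost surely.*

*(b) If $\Phi$ has rank $M$ and the algorithm is a stable, inexact asymptotic pursuit, then there are $c_0>0$ and a realizable sequence with two active coordinates such that*

$$\limsup_{T\to\infty}\frac{R_T}{\sqrt T}\ge c_0\ \text{ almost surely},\qquad \limsup_{T\to\infty}\mathbb P\big(R_T\ge c_0\sqrt T\big)>0 .$$

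*Proof.* Part (a) is proved in Appendix B. For (b), (P1) gives

$$\int_{\|b\|\le1}\mathbb E\Delta_\tau(b+\sigma g)\,db\ge2^{-M-1}\,\mathbb P(\sigma\|g\|\le\tfrac12)\int_{\|b\|\le1}\Delta_\tau(b)\,db .$$

We can therefore fix $\sigma\le B^{-C}$ so small that (4) holds for infinitely many $\tau$.

The negative part of $\langle v_\tau,r_\tau\rangle$ tends to zero pointwise and is at most $CB^2\|b\|^2$. The densities of $\mathcal N(y,\sigma^2I)$ with $\|y\|\le1$ have a common envelope with finite second moment. By dominated convergence, (3) holds for all large $\tau$.

Thus Theorem 1 applies to infinitely many $\tau$, and infinitely many of these give the same pair $(i,j)$. Choose $\tau_1<\tau_2<\cdots$ among them, with horizons $T_k$. Run the corresponding laps, and set $u_t=0$ in all other rounds. Earlier laps sum to zero, so the contribution of the $k$th group still satisfies (5). Choose each $\tau_k$ so large that

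$$\mathbb P\big(|D_{T_{k-1}}|>\sigma^{14}\sqrt{T_k}\big)\le\sigma^{2M+29}.$$

Then $\mathbb P(D_{T_k}\ge\sigma^{14}\sqrt{T_k})\ge\sigma^{2M+29}$ for every $k$.

It follows that the event $\{\limsup_TD_T/\sqrt T\ge\sigma^{14}\}$ has positive probability. Permuting finitely many noise vectors changes only finitely many predictions, so it leaves this event invariant. By the Hewitt–Savage zero-one law, the event has probability one. Since $Z$ is finite almost surely, (1) gives both claims with $c_0=\sigma^{14}/2$. ∎

**Corollary 1.** *Fix $\mu>0$ and $M\le N$. For Lebesgue-almost every $\Phi$ with $\delta_{2K}\le3/4$, the algorithms HTP, SP and OMP are inexact. So is IHT if $\mu(1+\delta_{2K})<1$. Hence Theorem 2(b) applies to each of them whenever it is stable.*

The proof is in Appendix C. The constant $c_0$ depends on the matrix and the algorithm, and it may be small. The next theorem, proved in Appendix D, gives the worst-case size of the effect.

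**Theorem 3.** *Let the algorithm be IHT or HTP with $\mu=1$.*

*(a) If $\delta_{3K}\le1/5$, then every realizable sequence satisfies*

$$\mathbb ER_T\le C\big(\sqrt{LT}+L\ln(eT)\big).$$

*(b) For every $\delta\in(0,1/5]$ there is $C_\delta$ such that the following holds whenever $N\ge C_\delta K$. There is a matrix $\Phi$ with equal column norms, $\delta_{3K}\le\delta$ and $M\le\min\{N,CK^2\ln^2N\}$ such that, for every $T\ge N^C$, some realizable sequence satisfies*

$$\mathbb ER_T\ge c\,\delta\sqrt{LT}.$$

**Discussion.**

1. At a fixed confidence level, the bound of [1] for varying signals is $O(\kappa M\sqrt{T\ln T})$. For IHT and HTP, Theorem 3 replaces it by $O(\sqrt{KT\ln(eN/K)})$ in expectation at long horizons. For fixed $\delta$ and large $N/K$, only the constant can be improved further.
2. The analysis in [1] also singles out signals whose running mean converges at rate $t^{-1/2}$. The sequence in Theorem 2(b) has $\|z_t\|\le t^{-1/2}$, so this condition does not remove the square root.
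3. Early stopping is not the cause. In the example of Theorem 3(b), HTP reaches a fixed point after one iteration, with probability tending to one as $N/K\to\infty$.
4. Theorem 2(b) concerns sample paths and probabilities, and makes no claim about the expectation. Corollary 1 does not cover IHT with larger steps. The constant $C_\delta$ from our proof is very large.

### b) Computational Complexity Analysis

Recovery algorithms take real inputs, so we state the meaning of polynomial time that we need. An algorithm is *efficient* if a randomized Turing machine, given $K,\tau$ and rational $\Phi,b,\sigma$, can sample the support of $\mathcal A_\tau(b+\sigma g)$ within total variation distance $1/10$. Its running time must be polynomial in $\tau$ and the input length.

**Corollary 2.** *Fix an integer $a\ge1$. Suppose that an efficient algorithm has the following properties for all $2\le K<N$ and all rational $N\times N$ matrices with $\|\Phi^\top\Phi-I\|\le1/N$. It is a pursuit, it is stable with $\kappa\le2^{N^a}$, and*

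$$\mathbb P\big(R_T>2^{N^a}\beta^{-a}\,T^{1/2-1/a}\big)\le\beta \tag{6}$$

*for all realizable sequences, all $T$ and all $\beta\in(0,1)$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* We decide whether a graph on $N$ vertices has an independent set of size $K$. We may assume that $N$ is large. Let $W$ be the adjacency matrix, and put

$$\epsilon=N^{-4},\qquad\Phi=I+\epsilon W,\qquad b=\Phi^{-1}\mathbf 1/N .$$

Then $\|\Phi^\top\Phi-I\|\le3\epsilon N\le1/N$ and $\|b\|\le1$. For a $K$-set $S$, let $d_S(b)$ be the distance from $b$ to the span of $\Phi_S$. The Neumann series gives

$$\|b\|^2-d_S(b)^2=N^{-2}\,\mathbf 1^\top(\Phi_S^\top\Phi_S)^{-1}\mathbf 1=N^{-2}\big(K-4\epsilon\cdot\mathrm{edges}(S)+O(\epsilon^2N^3)\big).$$

If an independent $K$-set exists, then every $K$-set containing an edge has $d_S(b)-d(b)\ge N^{-6}$.

Take $\sigma=2^{-N^{a+1}}$, $\beta=\sigma^{2N+30}$ and $\tau=N^{a+3}$. For these values, (6) contradicts the conclusion of Theorem 1. So (4) fails, and $\mathbb E\Delta_\tau(b+\sigma g)<\sigma^{1/3}$.

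Let $S$ be the support of $\mathcal A_\tau(b+\sigma g)$, padded to size $K$. Distance functions are 1-Lipschitz, so

$$d_S(b)-d(b)\le\Delta_\tau(b+\sigma g)+2\sigma\|g\| .$$

By Markov's inequality, $S$ is independent with probability at least $9/10$ whenever an independent $K$-set exists. Sampling $S$ and checking it is therefore an RP algorithm. ∎

## IV. Conclusion and Future Work

An exact sparse solver and a greedy one satisfy the same stability assumption, yet inside A-FTASL they give logarithmic and square-root regret, respectively. Within the class of stable pursuits, a better exponent would require solving an NP-hard problem. These lower bounds concern A-FTASL. They do not apply to policies that keep additional state or use thresholds tied to the noise level. It remains open whether the expected regret with HTP has order $\sqrt{KT\ln(eN/K)}$ for typical Gaussian matrices.

## Appendix A: Proofs of Lemmas 1–3

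### A. Proof of Lemma 1

Comparing with $x=0$ gives $R_T\ge D_T-Z_T$, where

$$Z_T=\sum_{t\le T}\big(\langle\Phi x_t,w_t\rangle-\tfrac12\|\Phi x_t\|^2\big).$$

Since $w_t$ is independent of the past, $\mathbb EZ_T\le0$ and $e^{Z_T}$ is a martingale with mean one. The maximal inequality for nonnegative martingales gives (1) with $Z=\sup_TZ_T$.

For (2), let $\nu_t=b_t-\Phi z_t\sim\mathcal N(0,I/t)$. The total loss of the fixed vector $z_T$ exceeds $\mathrm{OPT}_T$ by

$$T\max_{\|x\|_0\le K}\big[\langle\nu_T,\Phi(x-z_T)\rangle-\tfrac12\|\Phi(x-z_T)\|^2\big]\le T\min\big\{2\|\Phi^\top\nu_T\|_{(2K)}^2,\ \tfrac12\|\nu_T\|^2\big\}.$$

For any vector $\xi$ and any $a>0$ we have $\|\xi\|_{(2K)}^2\le2Ka+\sum_l(\xi_l^2-a)_+$. Taking $a=C\ln(eN/K)$ gives $\mathbb E\|\Phi^\top g\|_{(2K)}^2\le CL$. So the displayed quantity has mean at most $C\min\{L,M\}$.

The expected loss of the policy minus that of $z_T$ is

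$$\tfrac12\sum_t\mathbb E\big[\|\Phi(u_t-x_t)\|^2-\|\Phi(u_t-z_T)\|^2\big].$$

Expand the first square around $z_{t-1}$, and use the running-variance identity

$$\sum_t\|\Phi(u_t-z_T)\|^2=\sum_t(1-1/t)\|\Phi(u_t-z_{t-1})\|^2 .$$

Since $\|\Phi(u_t-z_{t-1})\|\le4$, this gives (2). ∎

### B. Proof of Lemma 2

Differentiate the Gaussian density, then use $\|v_\tau(b)\|\le2\kappa\|b\|$ and the Cauchy–Schwarz inequality. This gives

$$\big\|\partial_a^{\,j}\,\mathrm D_y^kV_{\sqrt a}(y)\big\|\le C\kappa M(1+\|y\|)\,a^{-j-k/2}\qquad(2j+k\le3,\ 0<a\le2). \tag{7}$$

During the laps, put $a_t=(t-1-n)/n\in[0,\rho]$ and $m_t=\mathbb EY_{t-1}/\sqrt n$. Then $Y_{t-1}/\sqrt n\sim\mathcal N(m_t,(s_0^2+a_t)I)$ and $\Phi u_t=\sqrt n\,(m_{t+1}-m_t)$. By (P1),

$$\mathbb E\langle\Phi x_t,\Phi u_t\rangle=\langle F(m_t,a_t),\,m_{t+1}-m_t\rangle,\qquad F(y,a)=\frac{V_{\sqrt{s_0^2+a}}(y)}{1+a}.$$

By (7), $F$ is $G^C$-Lipschitz for $y$ in the parallelogram and $a\in[0,\rho]$. In one lap, $m_t$ traverses the parallelogram in steps of length at most $2/\sqrt n$, and $a_t$ changes by at most $4\ell/n$. The sum over a lap is therefore within $G^C/\sqrt n$ of

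$$\Gamma_{\sqrt{s_0^2+a}}\big/(1+a)\le-\gamma/2,$$

where $a$ is the value of $a_t$ at the start of the lap. If $n$ exceeds a large enough power of $G$, then each lap contributes at least $\gamma/4$ to $\mathbb ED$, and there are at least $\rho\sqrt n/(5h)$ laps. ∎

### C. Proof of Lemma 3

Drop the index $\tau$, put $s=\sigma/\sqrt2$, and define

$$Q(y)=\mathbb E\langle r(y+\sigma g),\,y+\sigma g\rangle .$$

*A smoothed Euler identity.* We claim that

$$\nabla Q(y)=2\,\mathbb E\,r(y+\sigma g)+\mathbb E\big[\Omega_s(y+sg)\,(y+2sg)\big]. \tag{8}$$

Suppose first that $v$ is smooth away from the origin. By (P1) it is then Lipschitz and $\mathrm Dv(b)\,b=v(b)$. Hence

$$\nabla\langle r(b),b\rangle=2r(b)+\big(\mathrm Dv(b)-\mathrm Dv(b)^\top\big)b .$$

Average over $b=y+sg+sg'$, where $g'$ is an independent copy of $g$. By symmetry between $g$ and $g'$, the last factor $b$ may be replaced by $y+2sg$. Averaging over $g'$ first gives (8).

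For general $v$, mollify its restriction to the unit sphere and extend homogeneously. The approximations converge in $L^1$ of the sphere. In (8), $v$ occurs only in integrals against a polynomial times a Gaussian density, so the identity passes to the limit.

*Bounding the curl term.* Suppose that the conclusion of the lemma fails. By antisymmetry, every entry of $\Phi^\top\Omega_s(m)\Phi$ then has magnitude at most $\sigma$ when $\|m\|\le2$. Since $\Phi\Phi^\dagger=I$, it follows that $\|\Omega_s(m)\|\le B^3\sigma$ for these $m$.

Let $\|y\|\le1$. On the event $s\|g\|\le1$, the last integrand in (8) has norm at most $3B^3\sigma$. On the complementary event, (7) bounds it by $C\kappa Ms\|g\|^2$. So the last term of (8) has norm at most $2\eta$, where $\eta=CB^3\sigma\ge\sigma$.

*Comparing with the distance function.* By (3), $Q(y)\ge\mathbb E\|r(y+\sigma g)\|^2-\sigma$. On the unit ball, the function $f=\sqrt{Q+2\eta}$ therefore satisfies

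$$f(y)^2\ge\mathbb E\|r(y+\sigma g)\|^2+\eta,\qquad\|\nabla f(y)\|\le\frac{\mathbb E\|r(y+\sigma g)\|+\eta}{f(y)}\le1+\sqrt\eta .$$

Let $\|b\|\le1$, and let $\Phi u$ be a best $K$-sparse fit to $b$. It is an orthogonal projection of $b$, so $\|\Phi u\|\le1$ and $\|u\|\le2$. Stability gives

$$\|r(\Phi u+\sigma g)\|\le4\sigma+(1+2\kappa)\sigma\|g\| ,$$

and so $f(\Phi u)\le C\sqrt\eta$. Integrating $\nabla f$ along the segment from $\Phi u$ to $b$ gives

$$\mathbb E\|r(b+\sigma g)\|\le f(b)\le d(b)+C\sqrt\eta .$$

Also $\mathbb E\,d(b+\sigma g)\ge d(b)-\sigma\sqrt M$. Hence $\mathbb E\Delta_\tau(b+\sigma g)\le C\sqrt{B^3\sigma}<\sigma^{1/3}$ for every $\|b\|\le1$. This contradicts (4). ∎

## Appendix B: Proof of Theorem 2(a)

Let $f=d^2/2$, and let $r(b)$ be an optimal residual. Using the fit $b-r(b)$ at another point $b'$ gives

$$f(b')\le f(b)+\langle r(b),b'-b\rangle+\tfrac12\|b'-b\|^2. \tag{9}$$

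As $f$ is locally Lipschitz, $\nabla f=r$ almost everywhere. Put $\Psi_t(y)=\mathbb Ef(y+g/\sqrt t)\ge0$. Then $\nabla\Psi_t(\Phi z_t)=\mathbb E\,\Phi(z_t-x_{t+1})$. Applying (9) to an independent Gaussian increment gives

$$\Psi_t\le\Psi_{t+1}+\frac M{2t(t+1)} .$$

For $y$ in the span of $\Phi_\Lambda$ we have $\|r(y+g/\sqrt t)\|\le\|g\|/\sqrt t$. Consequently, at such $y$,

$$\Psi_t(y)\le\frac M{2t},\qquad\|\nabla^2\Psi_t(y)\|=\sqrt t\,\big\|\mathbb E[r(y+g/\sqrt t)\,g^\top]\big\|\le\sqrt M .$$

The same bound on $r$ gives $\mathbb E\|\Phi(z_t-x_{t+1})\|^2\le4M/t$.

Now use $u_{t+1}-z_t=(t+1)(z_{t+1}-z_t)$ and Taylor's theorem. The summand of (2) with index $t+1$ is at most

$$(t+1)\big[\Psi_t(\Phi z_{t+1})-\Psi_t(\Phi z_t)\big]+\frac{CM}t\le(t+2)\Psi_{t+1}(\Phi z_{t+1})-(t+1)\Psi_t(\Phi z_t)+\frac{CM}t .$$

The sum telescopes and $(T+1)\Psi_T(\Phi z_T)\le M$. So $\mathbb ER_T\le CM\ln(eT)$.

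Almost surely, $x_T$ is optimal for the first $T-1$ rounds. Thus $\mathrm{OPT}_T\le\mathrm{OPT}_{T-1}+\frac12\|y_T-\Phi x_T\|^2$, and $R_T$ is nonnegative and nondecreasing. Markov's inequality gives $\mathbb P(R_{2^k}\ge k^3)\le CM/k^2$. The Borel–Cantelli lemma completes the proof. ∎

## Appendix C: Proof of Corollary 1

For almost every $\Phi$, the entries are algebraically independent over $\mathbb Q(\mu)$. In particular, $\Phi$ has rank $M$. Let $\mathbb F$ be the field generated by $\mu$ and these entries. The four algorithms select supports by the signs of linear forms in $b$ with coefficients in $\mathbb F$. We show that the optimal support changes across a hyperplane that is not defined over $\mathbb F$.

*A boundary of the exact solver.* Fix a set $S_0$ of size $K-1$. For $l\notin S_0$, let $\psi_l\in\mathbb F^M$ be the component of $\phi_l$ orthogonal to the span of $\Phi_{S_0}$, and let $\hat\psi_l=\psi_l/\|\psi_l\|$. These vectors are pairwise linearly independent because $\delta_{2K}<1$.

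Choose $j\ne k$ to maximize $\chi=|\langle\hat\psi_j,\hat\psi_k\rangle|<1$. Change the sign of $\psi_k$ if necessary so that this inner product is nonnegative. Consider

$$b^0=\hat\psi_j+\hat\psi_k+R\sum_{i\in S_0}\phi_i .$$

For large $R$, every optimal $K$-set for $b^0$ contains $S_0$. The correlation $|\langle\hat\psi_l,b^0\rangle|$ equals $1+\chi$ for $l=j,k$, and is at most $2\chi$ otherwise. So near $b^0$ the unique optimal set is $S_0\cup\{j\}$ on one side of the hyperplane $\mathcal H=(\hat\psi_j-\hat\psi_k)^\perp$, and $S_0\cup\{k\}$ on the other.

If $\mathcal H$ had a normal vector in $\mathbb F^M$, the linear independence of $\psi_j$ and $\psi_k$ would give $\|\psi_j\|/\|\psi_k\|\in\mathbb F$. But $\|\psi_j\|^2/\|\psi_k\|^2$, as a function of the entries of $\phi_j$, is a quadratic form of rank $M-K+1\ge2$. Such a form is not the square of a rational function, so this contradicts algebraic independence. As $\mathbb F$ is countable, we can choose $b^1\in\mathcal H$ near $b^0$ at which no nonzero $\mathbb F$-linear form vanishes.

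*The selected support is locally constant.* HTP, SP and OMP use only finitely many linear forms over all iterations, because the current support determines their state. On a small ball around $b^1$, the set selected at iteration $\tau$ is therefore independent of $b$, for every $\tau$.

For IHT at $b^1$, some set $S$ is selected infinitely often. By the descent argument of Section II, the iterates converge along this subsequence to the least-squares fit $x^*$ on $S$. In the limit,

$$|x_i^*|\ge\mu\,|\phi_l^\top(b^1-\Phi x^*)|\qquad(i\in S,\ l\notin S).$$

The form on the left has a nonzero normal in the span of $\Phi_S$, and the form on the right has a normal orthogonal to that span. Their sum and difference are thus nonzero $\mathbb F$-linear forms, and the inequalities are strict.

A step that keeps $S$ contracts toward the least-squares fit on $S$. Hence, for $b$ near $b^1$, an iterate supported on $S$ and close enough to $x^*$ keeps that support forever. Reaching such an iterate takes finitely many comparisons. So on a small ball around $b^1$, IHT selects $S$ for all large $\tau$.

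*Conclusion.* For every large $\tau$, each algorithm uses a single $K$-set on a fixed ball centered at $b^1$. This set is suboptimal on at least one of the two open half-balls cut out by $\mathcal H$. There $\Delta_\tau$ is at least the gap between the best and second-best residual norms, which is positive and does not depend on $\tau$. By (P1), the algorithm is inexact. ∎

## Appendix D: Proof of Theorem 3

### A. Upper bound

We recall the standard contraction argument [3], [4]. Let $b=\Phi z+\zeta$ with $z$ supported in $\Lambda$, and put $\varepsilon=\|\Phi^\top\zeta\|_{(2K)}$. For the vector $a$ formed from an iterate $x$, we have $a-z=(I-\Phi^\top\Phi)(x-z)+\Phi^\top\zeta$. Therefore

$$\|a_S-z\|\le2\|(a-z)_{S\cup\Lambda}\|\le2\delta_{3K}\|x-z\|+2\varepsilon .$$

For the least-squares fit $x'$ on $S$, the normal equations give

$$\|x'-z\|\le\delta_{3K}\|x'-z\|+\varepsilon+\|a_S-z\| .$$

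With $\delta_{3K}\le1/5$, both algorithms thus satisfy

$$\|\mathcal A_\tau(b)-z\|\le2^{-\tau}\|z\|+8\|\Phi^\top\zeta\|_{(2K)}. \tag{10}$$

In particular, they are stable with $\kappa=16$. Since $2^{-\lceil\ln t\rceil}\le t^{-1/2}$, we obtain $\mathbb E\|x_t-z_{t-1}\|^2\le CL/t$. Substituting into (2) proves (a).

### B. The matrix

Put $k=\lceil K/4\rceil$, $\alpha=1-\delta/2$ and $\epsilon=\delta/240$. Split $\{1,\dots,N\}$ into sets $\mathcal I,\mathcal J$ of size $k$ and a remainder $\mathcal R$. Note that $2k\le K$ and $K-2k+1\ge K/4$. The signal will be supported on $\mathcal I\cup\mathcal J$.

Choose unit vectors indexed by $\mathcal R$ whose pairwise inner products have magnitude at most $\rho_0=1/(K\sqrt{\ln N})$. By Hoeffding's inequality, normalized random sign vectors in dimension $\lceil5K^2\ln^2N\rceil$ have this property with positive probability. If that dimension exceeds $|\mathcal R|$, use orthonormal vectors instead.

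Let $E$ be the symmetric matrix with zero diagonal whose off-diagonal $\mathcal R\times\mathcal R$ entries are these inner products, whose $\mathcal I\times\mathcal J$ and $\mathcal J\times\mathcal I$ entries equal $\epsilon/k$, and whose other entries vanish. Choose $\Phi$ with

$$\Phi^\top\Phi=\alpha(I+E).$$

The block on $\mathcal I\cup\mathcal J$ is positive definite and needs $2k$ further rows, so $M$ is as stated.

For large $C_\delta$ we have $\rho_0\le\epsilon/(3K)$. Every entry of $E$ then has magnitude at most $\epsilon/k$. Every principal submatrix of order at most $3K$ has absolute row sums at most $\epsilon$. Hence $\delta_{3K}\le\delta/2+\epsilon\le\delta$.

### C. The first support is final

For an input $b$, define the scores $\omega=\Phi^\top b/\alpha$. Let $S$ be the first selected set, which consists of the $K$ largest scores in magnitude, and let $\lambda=\min_{l\in S}|\omega_l|$. We claim that both algorithms select $S$ at every iteration if

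$$0<\|\omega_S\|_1\le28k\lambda. \tag{11}$$

Call $x$ *admissible* if it is supported on $S$, $\|x\|_1\le30k\lambda$, and $\operatorname{sgn}(\omega_l)x_l\ge\lambda/2$ for $l\in S$. For such $x$ we have $\|Ex\|_\infty\le30\epsilon\lambda=\delta\lambda/8$. The next vector to be thresholded is

$$a=(1-\alpha)x+\alpha(\omega-Ex).$$

For $l\in S$ and $l'\notin S$,

$$\operatorname{sgn}(\omega_l)a_l\ge\delta\lambda/4+\alpha(1-\delta/8)\lambda>\alpha(1+\delta/8)\lambda\ge|a_{l'}| ,$$

so $S$ is selected again. Moreover,

$$\|a_S\|_1\le(1-\alpha+\alpha\epsilon)30k\lambda+28\alpha k\lambda\le30k\lambda ,$$

so $a_S$ is admissible.

The first IHT iterate $\alpha\omega_S$ is admissible. The least-squares fit $x^*$ on $S$ satisfies

$$x^*+(Ex^*)_S=\omega_S. \tag{12}$$

Thus $\|x^*\|_1\le\|\omega_S\|_1/(1-\epsilon)\le30k\lambda$, and (12) shows that $x^*$ is admissible too. This proves the claim.

Under (11), HTP therefore returns $x^*$. Each IHT step multiplies the $\ell_1$ distance to $x^*$ by at most $1-\alpha+\alpha\epsilon\le1/2$. So the IHT output is within $2^{-\tau}\|x^*\|_1$ of $x^*$ in $\ell_1$.

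### D. The circulation

Put $\theta=\sqrt{2\ln(N/K)/\alpha}$, and take

$$p=2\theta(I+E)^{-1}\mathbf 1_{\mathcal I},\qquad q=2\theta(I+E)^{-1}\mathbf 1_{\mathcal J},\qquad m=\Phi q,\qquad h=3\theta\sqrt k .$$

The vectors $p$ and $q$ are supported on $\mathcal I\cup\mathcal J$ and have norms at most $h$. A point of the parallelogram is $\Phi U$, where $(I+E)U=\theta(A\mathbf 1_{\mathcal I}+H\mathbf 1_{\mathcal J})$. The pair $(A,H)$ follows the square

$$(0,2)\to(2,2)\to(2,4)\to(0,4)\to(0,2).$$

We claim that, once $N/K$ and $\tau$ exceed a constant depending only on $\delta$,

$$\Gamma_s\le-\tfrac12\epsilon k\theta^2\qquad\text{for all }s\in[1,\sqrt2]. \tag{13}$$

By compactness, it suffices to prove that (13) eventually holds along every sequence of parameters with $N/K\to\infty$, $\tau\to\infty$ and $s\to s_*\in[1,\sqrt2]$. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to such a sequence.

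Fix $(A,H)$ on the square with $A\ne s_*$. At the input $\Phi U+sg$, the scores are

$$\omega=\theta(A\mathbf 1_{\mathcal I}+H\mathbf 1_{\mathcal J})+\xi,\qquad\xi\sim\mathcal N\big(0,(s^2/\alpha)(I+E)\big).$$

The level $s\theta$ equals $\sqrt{2\ln(N/K)}$ standard deviations of $\xi_l$. We use three facts.

1. The Gaussian tail bound gives $\mathbb E\,\#\{l:|\xi_l|\ge s\theta\}=o(K)$ and $\mathbb E\sum_l(|\xi_l|-s\theta)_+=O(K)$. So, with probability tending to one, fewer than $K/4$ of the $|\xi_l|$ reach $s\theta$, and the $K$ largest sum to at most $2K\theta$.

2. We have $\lambda\ge(s-o_{\mathbb P}(1))\theta$. To see this, take $2K$ disjoint groups in $\mathcal R$, each of size $\lfloor|\mathcal R|/(2K)\rfloor$. The Sudakov–Fernique inequality says that, for centered Gaussian vectors, larger increment variances give a larger expected maximum. So the expected maximum of $\xi$ over a group is at least $\sqrt{1-\rho_0}$ times its value for independent coordinates, which is $(1-o(1))s\theta$. The variance of a Gaussian maximum is at most the largest coordinate variance. For any fixed $\eta>0$, each group therefore has a score above $(s-\eta)\theta$ with probability $1-o(1)$. By Markov's inequality, at least $K$ groups do, with probability $1-o(1)$.

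3. We have $\sum_{l\in\mathcal I\cup\mathcal J}|\xi_l|=O_{\mathbb P}(k)=o_{\mathbb P}(k\theta)$.

By facts 1 and 2, $\|\omega_S\|_1\le6k\theta+2K\theta\le14k\theta\le28k\lambda$ with probability tending to one. So (11) holds with probability tending to one.

On the event in fact 1, every $l\in\mathcal I\cup\mathcal J$ with $|\omega_l|\ge s\theta$ belongs to $S$. Otherwise $S$ would contain at least $K-2k+1\ge K/4$ indices of $\mathcal R$ with scores at least that large. On the other hand, no index with $|\omega_l|<\lambda$ belongs to $S$. Together with facts 2 and 3, this shows that, in probability,

$$f_{\mathcal J}:=\frac{|S\cap\mathcal J|}k\to1,\qquad f_{\mathcal I}:=\frac{|S\cap\mathcal I|}k\to\mathbf 1\{A>s_*\}.$$

Let $X_{\mathcal I}$ and $X_{\mathcal J}$ be the sums of the output's entries over $\mathcal I$ and $\mathcal J$, divided by $k\theta$. Sum (12) over $S\cap\mathcal I$ and over $S\cap\mathcal J$. For IHT, the distance to $x^*$ contributes only $o_{\mathbb P}(1)$. We obtain

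$$X_{\mathcal I}+\epsilon f_{\mathcal I}X_{\mathcal J}=f_{\mathcal I}A+o_{\mathbb P}(1),\qquad X_{\mathcal J}+\epsilon f_{\mathcal J}X_{\mathcal I}=f_{\mathcal J}H+o_{\mathbb P}(1).$$

Hence $(X_{\mathcal I},X_{\mathcal J})\to(X,\ H-\epsilon X)$ in probability, where

$$X=\mathbf 1\{A>s_*\}\,\frac{A-\epsilon H}{1-\epsilon^2}.$$

By (10), the second moments of $X_{\mathcal I}$ and $X_{\mathcal J}$ are at most $C(\|U\|^2+L)/(k\theta^2)\le C$, uniformly on the square. We may therefore pass to the limit in both the expectation and the line integral:

$$\frac{\Gamma_s}{\alpha k\theta^2}=\oint\big(\mathbb EX_{\mathcal I}\,dA+\mathbb EX_{\mathcal J}\,dH\big)\ \longrightarrow\ \oint H\,dH+\oint\mathbf 1\{A>s_*\}\,d\,\frac{(A-\epsilon H)^2}{2(1-\epsilon^2)} .$$

The first integral on the right vanishes. The path enters $\{A>s_*\}$ at $(s_*,2)$ and leaves it at $(s_*,4)$. So the limit equals

$$\frac{(s_*-4\epsilon)^2-(s_*-2\epsilon)^2}{2(1-\epsilon^2)}=\frac{-2\epsilon s_*+6\epsilon^2}{1-\epsilon^2}\le-\epsilon .$$

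Since $\alpha\ge9/10$, this proves (13).

### E. The signal

Given $T\ge N^C$, let $\tau=\lfloor\ln T\rfloor$ and $n=\lceil e^{\tau-1}\rceil$. Then $T/e^2\le n\le T/2$. For large $C_\delta$, (13) holds and $\epsilon\theta\ge1$.

Set $u_t=q/\sqrt n$ for $t\le n$, so that $Y_n/\sqrt n\sim\mathcal N(m,I)$. Then run the laps of Lemma 2 with $s_0=\rho=1$ and $\gamma=\epsilon k\theta^2/2$. Set $u_t=0$ afterwards. Here $h^2\le CN$ and $G\le CN$, so the sequence is realizable and Lemma 2 applies.

By stability, the first $n$ rounds contribute at most

$$C\sum_{t\le n}\Big(\frac h{\sqrt n}+\sqrt{\frac Mt}\Big)\frac h{\sqrt n}\le CN$$

to $\mathbb ED_T$ in absolute value. By (1) and Lemma 2,

$$\mathbb ER_T\ge\frac{\epsilon\theta\sqrt{kn}}{120}-CN\ge c\,\delta\sqrt{KT\ln(eN/K)} .$$

This proves (b). ∎
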